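# Stochastically Constrained Ranking and Selection without Normality

Claude

*Autonomous unpublished manuscript*

Consider selecting the best feasible system from a finite set when the objective and constraints are observed through correlated simulation output with possibly heavy tails. Allocation frameworks such as SCORE rest on an exponential decay rate for the probability of false selection, and sample means lose that rate under Student *t* output. We construct a selection rule that is given a target rate, but no distributional family, variance, or moment bound. For independently simulated systems with finite nonsingular covariance matrices, and for any fixed positive allocation, the rule meets the target on two classes of problems at once. The first consists of all normal problems on which sample means meet it. The second consists of all problems, whatever their distributions, for which the normal-theory formula meets it after each rate function $I$ is replaced by $\frac12\log(1+2I)$. When there is at least one constraint, no rule has a better worst-case rate on either class, and the logarithmic replacement cannot be improved. For a given target, minimax protection against heavy tails therefore costs no budget, to first order, under normality. The proof rests on a new inequality between a normal law and an arbitrary law with finite variance. For many well-separated systems with bounded parameters, the distribution-free rate is asymptotically maximized by sampling in inverse proportion to $\log(1+2\mathbb S)$, where $\mathbb S$ is the normal score. The rule involves a nonconvex search, for which we do not give an efficient algorithm.

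Additional Key Words and Phrases: constrained simulation optimization; ranking and selection; heavy tails; large deviations

## 1. INTRODUCTION

In constrained ranking and selection (R&S), a simulation budget is divided among finitely many systems, and the output is used to find the best system that satisfies a set of stochastic constraints. Following Glynn and Juneja [2004], an allocation is commonly judged by the exponential rate at which the probability of false selection, $P\{\mathrm{FS}\}$, decays with the budget. Hunter and Pasupathy [2013] brought this approach to constrained problems. Pasupathy et al. [2014] allowed correlation between the objective and the constraints, and showed that with many systems the optimal allocation is governed by one number per system, its *score*.

This theory requires light tails, and its implementations usually assume normality. Pasupathy et al. [2014, §7.4 and §8] test their SCORE framework on multivariate *t* output, note that the optimal allocation is unknown there, and ask how far such schemes can be trusted outside the assumed family. With *t* output, one extreme observation can make the best system look infeasible, so sample means have rate zero under every allocation. A robust selection rule is the natural remedy, but one would expect to pay for it when the output is in fact normal.

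We show that, for a given target, there is nothing to pay at the level of rates. We also determine what normal theory becomes when only second moments are assumed finite.

### 1.1. Overview of Questions Answered

Suppose the systems are simulated independently, their covariance matrices are finite, nonsingular and unknown, and the user states a target for $P\{\mathrm{FS}\}$. We ask:

Q.1 What replaces the normal rate function when nothing else is assumed about the output?

Q.2 Can one rule attain this rate and still meet the target on every normal problem on which sample means meet it?

Q.3 What is the corresponding score?

Theorems 3.1 and 3.2 answer Q.1 and Q.2. The replacement for the normal rate function $I$ is $\frac12\log(1+2I)$, with the full correlation structure retained, and the answer to Q.2 is yes. The guarantees hold for any number of systems and constraints and for gaps of any size. They are minimax optimal when there is at least one constraint. They promise the target rate and no more, even on easy problems, and some such target is unavoidable (Remark 3.3).

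Question Q.2 is the harder one. The normal problems in question lie closer to the decision boundary than the distribution-free guarantee permits, yet each must be distinguished from every heavy-tailed problem that the guarantee covers and that has a different solution. The key is the following consequence of Lemma 4.2. Let $P$ be a normal law and $P'$ any law on the real line, with means $\mu,\mu'$, standard deviations $\sigma,\sigma'\in(0,\infty)$, and affinity $\int\sqrt{dP\,dP'}=e^{-b}$. Then

$$|\mu-\mu'|\le \sigma\sqrt{2b}+\sigma'\sqrt{e^{2b}-1}. \tag{1}$$

We answer Q.3 in §5, under separation and boundedness conditions like those of Pasupathy et al. [2014]. In §6 we extend the guarantees to other selection goals.

### 1.2. Competitors

Broadie et al. [2007] and Blanchet et al. [2008] study unconstrained selection with heavy tails. Glynn and Juneja [2015] show that exponential guarantees cannot hold over unrestricted families of unbounded distributions, and recover them from known moment bounds. Under such a bound, Agrawal et al. [2020] give an asymptotically optimal fixed-confidence procedure. Kagrecha et al. [2019] dispense with known bounds and obtain slower than exponential decay. Li et al. [2025] show that, with bounded variances, a budget linear in the number of systems can keep the probability of correct selection away from zero. We assume no known bound and obtain exact minimax exponents.

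A second line of work replaces the sample mean. Catoni [2012], for known variance, and Lee and Valiant [2022], for unknown variance, attain the normal constant for a scalar mean as the standardized error tends to zero. Van Parys and Zwart [2026] study optimal scalar estimators over a known moment class, and Gupta et al. [2024] study constants for vectors under a known covariance bound. Our results differ in two ways.

(i) We take no small-gap limit. At fixed gaps the normal and distribution-free rates differ, and we attain both with one rule.

(ii) The score depends on an unknown covariance matrix through the Mahalanobis distance. In that distance, every estimator of a $d$-dimensional mean loses a factor of order at least $d/\log d$ in worst-case squared error at high confidence [Chen and Cherapanamjeri 2023, Theorem 1.2]. Our exponent for selection has no such loss.

Several ingredients are borrowed. Lemma 4.1 is a pointwise form of the Hellinger bound of Nishiyama [2020], which is (1) for two arbitrary laws with $\sqrt{e^{2b}-1}$ in both terms. Retaining every hypothesis that fits the data to a prescribed exponent goes back to Hoeffding [1965]. Our statistic is a restricted dual form of empirical likelihood [Owen 2001; Agrawal et al. 2020]. The function $\frac12\log(1+2I)$ is also familiar from normal models with unknown variance; see, e.g., Du et al. [2025]. To our knowledge, inequality (1) and the selection theorems are new.

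## 2. PROBLEM SETTING AND FORMULATION

### 2.1. Problem Statement

There are $r\ge2$ systems and $s\ge0$ constraints, and we put $d=s+1$. Replication $k$ of system $i$ yields a vector $\mathbf X_{ik}\in\mathbb R^d$ with mean $\boldsymbol\mu_i=(h_i,\mathbf g_i)$ and covariance matrix $\Sigma_i$. Given thresholds $\boldsymbol\gamma\in\mathbb R^s$, we consider

$$\text{Problem }P:\qquad \arg\min_{i\le r}\ h_i\quad\text{s.t.}\quad \mathbf g_i\le\boldsymbol\gamma .$$

A point $\mathbf m=(x,\mathbf y)$ is *feasible* if $\mathbf y\le\boldsymbol\gamma$ componentwise. It *defeats* $\mathbf m'=(x',\mathbf y')$ if it is feasible and either $\mathbf m'$ is infeasible or $x<x'$. Two points cannot defeat each other. A system is the unique solution exactly when its mean defeats all the other means. The *sample-mean rule* solves Problem $P$ with sample means in place of means, resolving ties and an empty feasible set in any fixed way.

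### 2.2. Notational Conventions

A *description* is a list $\mathcal D=(\boldsymbol\mu_i,\Sigma_i)_{i\le r}$ of vectors and positive definite matrices in which one vector, with index $j=j(\mathcal D)$, defeats all the others. Its normal and distribution-free rate functions are

$$I_i(\mathbf m)=\tfrac12(\mathbf m-\boldsymbol\mu_i)^T\Sigma_i^{-1}(\mathbf m-\boldsymbol\mu_i),\qquad I_i^\circ(\mathbf m)=\tfrac12\log\big(1+2I_i(\mathbf m)\big).$$

For a positive vector $\mathbf n$, let

$$Z(\mathcal D,\mathbf n)=\min_{i\ne j}\ \inf\big\{n_jI_j(\mathbf m_j)+n_iI_i(\mathbf m_i):\ \mathbf m_j\text{ does not defeat }\mathbf m_i\big\}. \tag{2}$$

Define $Z^\circ$ in the same way from $I^\circ$. Both are nondecreasing and homogeneous of degree one in $\mathbf n$. For normal output and budget proportions $\boldsymbol\alpha$, the number $Z(\mathcal D,\boldsymbol\alpha)$ is the decay rate of the sample-mean rule [Pasupathy et al. 2014, equation (2)].

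### 2.3. Assumptions

**ASSUMPTION 1.** *The vectors $\mathbf X_{ik}$ are mutually independent and, for each $i$, identically distributed with a finite positive definite covariance matrix. Problem $P$ has a unique solution.*

We write $\mathcal D_0$ for the true description. In proofs we label the true solution as system 1.

**ASSUMPTION 2.** *The sampling procedure observes the first $N_i$ replications of system $i$, where $N_i\ge n_0\ge1$ and $\sum_iN_i\le t$ for constants $n_0$ and $t$. The vector $\mathbf N$ may depend on the observations in any way.*

## 3. CHARACTERIZATION OF THE OPTIMAL RATE

### 3.1. The Selection Rule

Let $\mathcal Q$ be the set of nonzero functions $f(\mathbf x)=w^2+(\mathbf v^T\mathbf x-c)^2$. Under any law with mean $\boldsymbol\mu$ and covariance $\Sigma$, the expectation of $f$ is

$$\langle f\rangle_{\boldsymbol\mu,\Sigma}=w^2+(\mathbf v^T\boldsymbol\mu-c)^2+\mathbf v^T\Sigma\mathbf v .$$

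We measure the evidence against these moments in $n$ replications of system $i$ by

$$T_{i,n}(\boldsymbol\mu,\Sigma)=\max_{f\in\mathcal Q}\sum_{k=1}^n\log\frac{f(\mathbf X_{ik})}{\langle f\rangle_{\boldsymbol\mu,\Sigma}} .$$

Constant functions show that $T_{i,n}\ge0$.

> **Selection rule with target $L>0$.** Call a description $\mathcal D$, with $j=j(\mathcal D)$, *supported* if $Z^\circ(\mathcal D,\mathbf N)\ge L$ and
> $$T_{j,N_j}(\boldsymbol\mu_j,\Sigma_j)+T_{i,N_i}(\boldsymbol\mu_i,\Sigma_i)<L\quad\text{for all }i\ne j .$$
> If some description $\mathcal D$ is supported, select $j(\mathcal D)$. Otherwise, use the sample-mean rule.

We show in §4 that all supported descriptions name the same system. The rule is also measurable. Indeed, normalizing $\langle f\rangle=1$ confines $(w,c,\mathbf v)$ to a compact set, so $T_{i,n}$ is continuous in the data. For given sample sizes, the data that support some description with solution $j$ therefore form an open set.

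### 3.2. Guarantees and Their Optimality

**THEOREM 3.1.** *Suppose Assumptions 1 and 2 hold, and let*

$$K=\big(3500\,(d+1)\,t^7e^{8L/n_0}\big)^{d+2}.$$

*The rule with target $L$ has the following properties.*

*(i) For all output distributions,*
$$P\{\mathrm{FS},\ Z^\circ(\mathcal D_0,\mathbf N)\ge L\}\le r\,t^2K^2e^{-L}.$$

*(ii) If the output of every system is multivariate normal, then also*
$$P\{\mathrm{FS},\ Z(\mathcal D_0,\mathbf N)\ge L\}\le56\,r\,t^2K^2e^{-L}.$$

The constants are not optimized. For fixed $s$, both bounds are $e^{-L(1-o(1))}$ whenever $n_0\to\infty$ and $L/\log t\to\infty$. In particular, the number of systems may grow with the budget.

Now fix proportions $\boldsymbol\alpha>\mathbf 0$ and a target rate $z>0$, and take $N_i=\lceil\alpha_it\rceil$. Among problems satisfying Assumption 1, with any system as the solution, define

$$\mathcal N=\{\text{normal problems with }Z(\mathcal D_0,\boldsymbol\alpha)\ge z\},\qquad \mathcal V=\{\text{all problems with }Z^\circ(\mathcal D_0,\boldsymbol\alpha)\ge z\}.$$

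Thus $\mathcal N$ is exactly the set of normal problems on which sample means meet the target. The *rate* of a sequence of rules on a class $\mathcal C$ is $\liminf_{t\to\infty}-t^{-1}\log\sup_{\mathcal C}P\{\mathrm{FS}\}$. Our main result is the following.

**THEOREM 3.2.** *For every $\boldsymbol\alpha>\mathbf 0$ and $z>0$, the following statements hold.*

*(i) The rule with target $L=tz$ has rate at least $z$ on $\mathcal N\cup\mathcal V$.*

*(ii) If $s\ge1$, no sequence of rules has rate greater than $z$ on $\mathcal N$, or on $\mathcal V$.*

*(iii) Let $s\ge1$. Let $\varphi$ be nondecreasing and unbounded, with $\varphi(0)=0$ and $\varphi(u)>\frac12\log(1+2u)$ for some $u>0$. If $\mathcal V$ is defined with $\varphi(I_i)$ in place of $I_i^\circ$, and $z=\alpha_1\varphi(u)$, then no sequence of rules attains rate $z$ on it.*

*Remark 3.3.* A change of measure in the manner of Glynn and Juneja [2015] shows why a target is needed. Suppose a sequence of rules has $P\{\mathrm{FS}\}\to0$ on every problem with $Z^\circ(\mathcal D_0,\boldsymbol\alpha)>0$. Take a problem with distinct objective values, no mean on a constraint, and at least two feasible systems. Let one constraint output $G$ of system 1 have a *t* distribution.

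Replace the law $P_1$ of that system by $P_1'=(1-c/M)P_1+(c/M)P_1(\,\cdot\mid M\le G\le2M)$. For a large fixed $c$ and all large $M$, this makes system 1 infeasible, while $\mathrm{KL}(P_1'\|P_1)=O(M^{-1}\log M)$. The rules then discard system 1 with probability tending to one. By the data-processing inequality, their rate on the original problem is at most $\alpha_1\mathrm{KL}(P_1'\|P_1)$. Letting $M\to\infty$ shows that this rate is zero.

## 4. SEPARATING DESCRIPTIONS WITH DIFFERENT SOLUTIONS

### 4.1. A Single System

Fix one system and drop its index. Consider two pairs $(\boldsymbol\mu,\Sigma)$ and $(\boldsymbol\mu',\Sigma')$, with primes marking quantities computed from the second. Define the *meeting levels*

$$b^\circ=\min_{\mathbf m}\max\{I^\circ(\mathbf m),I'^\circ(\mathbf m)\},\qquad b=\min_{\mathbf m}\max\{I(\mathbf m),I'^\circ(\mathbf m)\}.$$

We call the minimizers *meeting points*. At a positive meeting level, the two sublevel sets are ellipsoids that touch and have disjoint interiors. Let $\mathbf v$ be normal to a separating hyperplane, pointing toward the second ellipsoid. Put $\sigma^2=\mathbf v^T\Sigma\mathbf v$ and $\sigma'^2=\mathbf v^T\Sigma'\mathbf v$. The hyperplane is tangent to both ellipsoids, so in the two cases respectively,

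$$\mathbf v^T(\boldsymbol\mu'-\boldsymbol\mu)=(\sigma+\sigma')\sqrt{e^{2b^\circ}-1}, \tag{3}$$

$$\mathbf v^T(\boldsymbol\mu'-\boldsymbol\mu)=\sigma\sqrt{2b}+\sigma'\sqrt{e^{2b}-1}. \tag{4}$$

**LEMMA 4.1.** *For all data, $T_n+T_n'\ge2nb^\circ$.*

PROOF. We may assume $b^\circ>0$. Put $a=e^{b^\circ}$ and $\rho=\sqrt{a^2-1}$, and take $\mathbf v$ from (3). Define $f,f'\in\mathcal Q$ with this $\mathbf v$ and with

$$w^2=\sigma\sigma'a^2/\rho^2,\qquad c=\mathbf v^T\boldsymbol\mu-\sigma/\rho,\qquad c'=\mathbf v^T\boldsymbol\mu'+\sigma'/\rho .$$

Then $c'-c=(\sigma+\sigma')a^2/\rho$, and

$$\langle f\rangle=\sigma(\sigma+\sigma')a^2/\rho^2,\qquad \langle f'\rangle'=\sigma'(\sigma+\sigma')a^2/\rho^2 .$$

Apply the Cauchy–Schwarz inequality to the vectors $(w,\mathbf v^T\mathbf x-c)$ and $(c'-\mathbf v^T\mathbf x,w)$. It gives

$$f(\mathbf x)f'(\mathbf x)\ge w^2(c'-c)^2=a^2\langle f\rangle\langle f'\rangle'$$

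for every $\mathbf x$. Take logarithms and sum over the data. □

The next lemma lets us replace $b^\circ$ by the larger level $b$ when the first law is normal.

**LEMMA 4.2.** *If $\xi$ is standard normal, then for all $p,q>0$,*

$$\mathrm E\left[\frac1{(q/p)e^{-p^2}+(\xi-p-q)^2}\right]<\frac1{q^2+q/p}.$$

PROOF. See Appendix A. □

To use the lemma, fix $p,\bar\sigma>0$ and set

$$\rho=\sqrt{e^{p^2}-1},\qquad q=\bar\sigma e^{p^2}/\rho,\qquad f_0(x)=(q/p)e^{-p^2}+(x-p-q)^2 .$$

Let $Y$ have mean $p+\rho\bar\sigma$ and variance at most $\bar\sigma^2$. Since $q-\rho\bar\sigma=\bar\sigma/\rho$, we have $\mathrm E(Y-p-q)^2\le\bar\sigma^2(1+\rho^{-2})=q^2e^{-p^2}$. Hence, with $B=e^{-p^2}(q^2+q/p)$,

$$\mathrm Ef_0(Y)\le B,\qquad \mathrm E[1/f_0(\xi)]\le e^{-p^2}/B. \tag{5}$$

By the Cauchy–Schwarz inequality, the squared affinity of the laws of $\xi$ and $Y$ is at most the product of these bounds, $e^{-p^2}$. After standardizing and taking $\bar\sigma^2=\operatorname{Var}Y$, this proves (1).

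Now suppose the system's output $\mathbf X$ is normal with parameters $(\boldsymbol\mu,\Sigma)$. Put $\kappa=e^{-4L/n}/(17n^3)$ and define

$$U_n=\max\left\{\sum_{k=1}^n\log\frac{1/f(\mathbf X_k)}{\mathrm E[1/f(\mathbf X)]}:\ f\in\mathcal Q,\ w^2\ge\kappa\langle f\rangle\right\}\ge0 .$$

This statistic appears only in the analysis. It does not depend on $(\boldsymbol\mu',\Sigma')$.

**LEMMA 4.3.** *For all data and all $(\boldsymbol\mu',\Sigma')$, we have $U_n+T_n'\ge2\min\{nb,L\}-2$.*

PROOF. Let $\beta=\min\{b,L/n\}$. The claim is trivial if $2n\beta\le1$. Otherwise put $p=\sqrt{2\beta-1/n}$.

Scale $\mathbf v$ in (4) so that $\sigma=1$. The projection $\mathbf v^T(\mathbf X-\boldsymbol\mu)$ is then standard normal. Under the second pair of moments, it has variance $\sigma'^2$ and mean $\Delta=\sqrt{2b}+\sigma'\sqrt{e^{2b}-1}$. Since $p<\sqrt{2b}$, the number $\bar\sigma=(\Delta-p)/\rho$ is at least $\sigma'$, so (5) applies. Set

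$$f(\mathbf x)=f_0\big(\mathbf v^T(\mathbf x-\boldsymbol\mu)\big)+B/n .$$

Then $\langle f\rangle'\,\mathrm E[1/f(\mathbf X)]\le(1+1/n)e^{-p^2}$. Using this $f$ in both statistics gives

$$U_n+T_n'\ge np^2-1=2n\beta-2 .$$

It remains to check that $f$ is allowed in $U_n$. Put $\Lambda=2L/n$, so that $p^2\le2\beta\le\Lambda$. We have

$$q\ge\Delta-p\ge\sqrt{2\beta}-p\ge\frac1{2n\sqrt\Lambda},\qquad w^2\ge\frac Bn\ge\frac{q^2e^{-\Lambda}}n .$$

Therefore

$$\frac{\langle f\rangle}{w^2}=1+\frac{1+(p+q)^2}{w^2}\le1+ne^\Lambda\big(2+4n^2\Lambda(1+2\Lambda)\big)\le17n^3e^{2\Lambda}=\frac1\kappa .\qquad\square$$

**LEMMA 4.4.** *Let $n_0\le n\le t$. At the true moments, $\mathrm Ee^{T_n}\le K$. If the output is normal, then also $\mathrm Ee^{U_n}\le K$.*

PROOF. See Appendix B. □

### 4.2. Proof of Theorem 3.1

Let $\mathcal D$ and $\mathcal D'$ have different solutions $j$ and $i$, and suppose both satisfy $Z^\circ(\cdot,\mathbf N)\ge L$. Take the meeting points $\mathbf m_j$ and $\mathbf m_i$ of these two systems. If $\mathbf m_j$ does not defeat $\mathbf m_i$, the pair is allowed in the infimum defining $Z^\circ(\mathcal D,\mathbf N)$. Otherwise $\mathbf m_i$ does not defeat $\mathbf m_j$, and the pair is allowed in the infimum defining $Z^\circ(\mathcal D',\mathbf N)$. In either case,

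$$N_jb_j^\circ+N_ib_i^\circ\ge L. \tag{6}$$

If instead $Z(\mathcal D,\mathbf N)\ge L$ and $Z^\circ(\mathcal D',\mathbf N)\ge L$, the same argument gives

$$N_jb_j+N_ib_i\ge L. \tag{7}$$

*The rule is well defined.* If $\mathcal D$ and $\mathcal D'$ were both supported, their four statistics for systems $j$ and $i$ would sum to less than $2L$. This contradicts Lemma 4.1 and (6).

*Proof of part (i).* On the event in question, $\mathcal D_0$ is not supported, although $Z^\circ(\mathcal D_0,\mathbf N)\ge L$. Hence, at the true moments, $T_{1,n_1}+T_{i,n_i}\ge L$ for some $i\ne1$ and some integers $n_1,n_i\in[n_0,t]$. For each fixed triple $(i,n_1,n_i)$, independence, Lemma 4.4 and Markov's inequality bound this probability by $K^2e^{-L}$. There are at most $rt^2$ triples.

*Proof of part (ii).* On the event $Z(\mathcal D_0,\mathbf N)\ge L$, a false selection can occur in two ways.

First, a description $\mathcal D'$ with solution $i\ne1$ may be supported. By (7), $\min\{N_1b_1,L\}+\min\{N_ib_i,L\}\ge L$. Lemma 4.3 then gives

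$$U_{1,N_1}+U_{i,N_i}\ge2L-4-T'_{1,N_1}-T'_{i,N_i}>L-4 .$$

The left side does not depend on $\mathcal D'$. For each fixed triple, it exceeds $L-4$ with probability at most $e^4K^2e^{-L}$.

Second, the sample-mean rule may be used and err. Then $\bar{\mathbf X}_1$ fails to defeat some $\bar{\mathbf X}_i$, so (2) gives

$$N_1I_1(\bar{\mathbf X}_1)+N_iI_i(\bar{\mathbf X}_i)\ge L .$$

For fixed sample sizes, the left side is distributed as $\frac12\chi^2_{2d}$. Its tail probability is $e^{-L}\sum_{k<d}L^k/k!\le(1+L)^de^{-L}$. This is at most $Ke^{-L}$, because $1+L\le te^{L/n_0}$.

Sum both bounds over all triples and use $e^4+1<56$. □

### 4.3. Proof of Theorem 3.2

*Proof of part (i).* Apply Theorem 3.1 with budget $t+r$ and $n_0=\min_iN_i$. The condition on $Z^\circ$ holds surely on $\mathcal V$, and the condition on $Z$ holds surely on $\mathcal N$. Since $L/n_0\le z/\min_i\alpha_i$, the factor $K$ is polynomial in $t$.

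*Proof of parts (ii) and (iii).* We construct two problems that differ only in the first constraint output $G$ of system 1. Let all other outputs be independent normals, independent of $G$, with variance $\tau^2$ and means $h_i=i$ and $g_{i\ell}=\gamma_\ell-1$. Given $\rho>0$, put $a=\sqrt{1+\rho^2}$. In problem $\pm$, let $G=\gamma_1+a$ with probability $(1\pm\rho/a)/2$, and $G=\gamma_1-a$ otherwise.

Then $G$ has mean $\gamma_1\pm\rho$ and variance one. The solution is system 1 in problem $-$ and system 2 in problem $+$. For small $\tau$, the cheapest way to change either solution is to move the mean of $G$ to $\gamma_1$. Both problems therefore have

$$Z^\circ(\mathcal D_0,\boldsymbol\alpha)=\tfrac{\alpha_1}2\log(1+\rho^2).$$

With $\varphi(I_i)$ in place of $I_i^\circ$, the value is $\alpha_1\varphi(\rho^2/2)$.

Any selection rule yields a test between these two problems. The larger of its error probabilities decays at a rate of at most $\alpha_1$ times the Chernoff information of the two laws of $G$ [Dembo and Zeitouni 1998, §3.4]. For mirror-image laws, this information is minus the logarithm of the affinity, which here gives $\frac12\log(1+\rho^2)$.

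Choosing $\rho$ so that $Z^\circ=z$ proves (ii) for $\mathcal V$. Choosing $\rho^2=2u$ proves (iii). For $\mathcal N$, take $G$ normal with mean $\gamma_1\pm\rho$ and variance one, where $\alpha_1\rho^2/2=z$. The Chernoff information is then $\rho^2/2$. □

## 5. THE DISTRIBUTION-FREE SCORE ALLOCATION

The normal score of a suboptimal system and its distribution-free counterpart are

$$\mathbb S_i=\inf_{x\le h_1,\ \mathbf y\le\boldsymbol\gamma}I_i(x,\mathbf y),\qquad \mathbb S_i^\circ=\tfrac12\log(1+2\mathbb S_i).$$

We now add systems while system 1 remains the solution.

**ASSUMPTION 3.** *Uniformly in $r$, the means are bounded, the eigenvalues of each $\Sigma_i$ lie in $[\sigma_-^2,\sigma_+^2]\subset(0,\infty)$, and for some $\epsilon>0$ we have $|h_i-h_1|\ge\epsilon$ for $i\ne1$ and $|g_{i\ell}-\gamma_\ell|\ge\epsilon$ for all $i,\ell$.*

**THEOREM 5.1.** *Suppose Assumptions 1 and 3 hold, and let $\bar z=\big(\sum_{i\ge2}1/\mathbb S_i^\circ\big)^{-1}$. Every allocation has $Z^\circ(\mathcal D_0,\boldsymbol\alpha)\le\bar z$. As $r\to\infty$, the allocation*

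$$\alpha_1=r^{-1/2},\qquad \alpha_i=(1-\alpha_1)\,\bar z/\mathbb S_i^\circ\quad(i\ge2)$$

*has $Z^\circ(\mathcal D_0,\boldsymbol\alpha)=\bar z\,(1-O(r^{-1/2}))$.*

PROOF. Holding system 1 at its mean gives $Z^\circ\le\alpha_i\mathbb S_i^\circ$ for each $i\ge2$. Dividing by $\mathbb S_i^\circ$ and summing yields $Z^\circ\le\bar z$.

By Assumption 3, the scores are bounded away from zero and infinity. For the stated allocation, $\bar z$ and all $\alpha_i$ with $i\ge2$ are therefore of order $1/r$. Making system 1 infeasible, or moving its objective by at least $\sigma_+$, costs at least a constant times $\alpha_1$. This exceeds $\bar z$ for large $r$.

It remains to consider an objective value $h_1+\delta$ with $|\delta|\le\sigma_+$. For system 1, this costs at least $\alpha_1\delta^2/(4\sigma_+^2)$. The Mahalanobis distance from $\boldsymbol\mu_i$ to $\{x\le h_1+\delta,\ \mathbf y\le\boldsymbol\gamma\}$ is $1/\sigma_-$-Lipschitz in $\delta$, and $\rho\mapsto\frac12\log(1+\rho^2)$ is $\frac12$-Lipschitz. The total cost is thus at least

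$$\frac{\alpha_1\delta^2}{4\sigma_+^2}+\alpha_i\Big(\mathbb S_i^\circ-\frac{|\delta|}{2\sigma_-}\Big)\ge(1-\alpha_1)\bar z-\frac{\alpha_i^2\sigma_+^2}{4\alpha_1\sigma_-^2}=\bar z\,\big(1-O(r^{-1/2})\big).\qquad\square$$

To first order, the rule with target $L$ thus needs $L/\mathbb S_i$ replications of system $i$ under normality, as in SCORE, and $L/\mathbb S_i^\circ$ replications suffice without it. Table I compares the two.

Table I. Replications for the distribution-free guarantee, relative to normal theory.

| Standardized distance $\sqrt{2\mathbb S_i}$ | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| $\mathbb S_i/\mathbb S_i^\circ$ | 1.005 | 1.03 | 1.12 | 1.44 | 2.49 |

The ratio is smallest for close competitors, which receive the largest allocations.

*Example 5.2.* Let the output be multivariate *t* with $\nu>2$ degrees of freedom, and let $\widetilde{\mathbb S}_i$ be the normal score computed from the scale matrix. The covariance is $\nu/(\nu-2)$ times that matrix, so

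$$\mathbb S_i^\circ=\tfrac12\log\big(1+2(1-2/\nu)\widetilde{\mathbb S}_i\big).$$

Under Assumption 3, Theorems 3.2 and 5.1 give an allocation and a target for which $P\{\mathrm{FS}\}$ decays at rate at least $\bar z(1-O(r^{-1/2}))$. The guarantee covers every law with the same two moments. A rule that knows the output to be exactly *t* may do better.

## 6. OTHER SELECTION GOALS

The lemmas of §4.1 do not use the form of Problem $P$. Let the goal be to report $\mathcal A(\boldsymbol\mu_1,\dots,\boldsymbol\mu_r)$, where $\mathcal A$ is any Borel map into a finite set. Examples are the feasible set, a given number of best systems, and the Pareto set. Allow any means in a description, and replace (2) by

$$Z(\mathcal D,\mathbf n)=\inf\Big\{\sum_in_iI_i(\mathbf m_i):\ \mathcal A(\mathbf m_1,\dots,\mathbf m_r)\ne\mathcal A(\boldsymbol\mu_1,\dots,\boldsymbol\mu_r)\Big\},$$

and likewise for $Z^\circ$. Call $\mathcal D$ supported if $Z^\circ(\mathcal D,\mathbf N)\ge L$ and $\sum_iT_{i,N_i}<L$. Report the answer of a supported description if one exists, and otherwise apply $\mathcal A$ to the sample means.

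**THEOREM 6.1.** *Under the distributional part of Assumption 1 and under Assumption 2, both parts of Theorem 3.1 hold for this rule with right-hand side $2(e^2tK)^re^{-L}$. In particular, Theorem 3.2(i) holds for every such goal.*

PROOF. Suppose two descriptions have different answers. The answer at their vector of meeting points differs from at least one of them. Hence (6) and (7) hold with sums over all systems, and the rule is well defined.

As in §4.2, an error in part (i) requires $\sum_iT_{i,N_i}\ge L$. An error in part (ii) requires $\sum_iU_{i,N_i}>L-2r$ or $\sum_iN_iI_i(\bar{\mathbf X}_i)\ge L$. For fixed sample sizes, these events have probabilities at most $K^re^{-L}$, $(e^2K)^re^{-L}$ and $(1+L)^{dr}e^{-L}\le K^re^{-L}$, respectively. There are at most $t^r$ vectors of sample sizes. □

## 7. CONCLUDING REMARKS

Once a target is fixed, the normal-theory rates of constrained R&S extend to all output with finite nonsingular covariance through the substitution $I\mapsto\frac12\log(1+2I)$. The covariances need not be known, and the same rule continues to meet the target wherever sample means meet it under normality.

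Three limitations remain. First, the rule searches a nonconvex set of descriptions, and the factor $K$ is too large to be useful at small budgets. Second, the allocation of §5, like SCORE, depends on unknown parameters. Theorem 3.1 applies after any sequential sampling scheme, but it does not bound the probability that the scheme ends with an inadequate allocation. Even without constraints, no sequential procedure matches the best static rate on all problems with three or more systems [Goldberger 2026]. Third, output with infinite variance, including the *t* distribution with at most two degrees of freedom, is not covered.

## APPENDIX

## A. PROOF OF LEMMA 4.2

For $x\in\mathbb R$ and $w\ge0$, define real functions $V$ and $W$ by

$$V+\mathrm iW=\int_0^\infty e^{-(w-\mathrm ix)\tau-\tau^2/2}\,d\tau .$$

For $w>0$ we have $w/(w^2+y^2)=\int_0^\infty e^{-w\tau}\cos(y\tau)\,d\tau$, and so

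$$J(x,w):=\mathrm E\,\frac1{w^2+(\xi-x)^2}=\frac{V(x,w)}w .$$

Integration by parts gives

$$V_w=wV+xW-1,\qquad V_x=wW-xV,\qquad W_x=1-wV-xW .$$

Let $D=x\partial_x-w\partial_w$. This operator differentiates along the hyperbolas $xw=\text{constant}$, in the direction of increasing $x$. The terms in $W$ cancel in $DV=w-(x^2+w^2)V$, so

$$D\log J=\frac1J+1-x^2-w^2. \tag{8}$$

### A.1. A Direct Bound

At $w=0$, we have $V=\sqrt{\pi/2}\,e^{-x^2/2}$ and $W=e^{-x^2/2}\int_0^xe^{y^2/2}dy$. Put $\lambda=x^2/2$ and expand $xW-1$ in a series. Bounding $1/(2k-1)$ by $1/5$ for $k\ge3$ gives

$$V_w(x,0)=e^{-\lambda}\sum_{k\ge0}\frac{\lambda^k}{k!\,(2k-1)}\le\frac15+e^{-\lambda}\,\frac{\lambda^2+12\lambda-18}{15}.$$

The last term is largest at $\lambda=\sqrt{55}-5$, where it is below $0.101$. Hence $V_w(x,0)<0.31$ for all $x$.

If $C$ is standard Cauchy, then $\mathrm E\cos((x+wC)\tau)=e^{-w\tau}\cos(x\tau)$. Therefore $V_w(x,w)=\mathrm E\,V_w(x+wC,0)<0.31$. Integrating in $w$ yields

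$$J(x,w)\le\frac{\sqrt{\pi/2}\,e^{-x^2/2}}w+0.31. \tag{9}$$

### A.2. A First Point of Equality

Set $x=p+q$ and $w^2=(q/p)e^{-p^2}$. For fixed $x$, the value of $w^2$ decreases from infinity to zero, with nonzero derivative, as $p$ runs from $0$ to $x$. Thus $(p,q)$ are smooth coordinates on the quadrant $x,w>0$. Write

$$\theta=q/p,\qquad u=pq=\theta p^2,\qquad A=q^2+q/p=\theta(1+u).$$

We must show that $AJ<1$.

Follow a hyperbola toward $x=0$, so that $w\to\infty$. By dominated convergence,

$$w^2J=1-\mathrm E\,\frac{(\xi-x)^2}{w^2+(\xi-x)^2}=1-(1+o(1))\,w^{-2}.$$

Also $\theta\ge w^2$, which gives $p=x/(1+\theta)\le x/w^2$ and $u\le x^2/w^2$. Hence

$$A/w^2=(1+u)e^{p^2}=1+o(w^{-2}).$$

It follows that $AJ<1$ at the start of each hyperbola. If the lemma fails, some hyperbola has a first point at which $AJ=1$, and there $D\log(AJ)\ge0$.

### A.3. Locating That Point

The identities $Dx=x$ and $D\log w^2=-2$ give

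$$Dp=\frac{p(p+3q)}{p+q+2p^2q},\qquad Dq=p+q-Dp .$$

Consequently,

$$DA=\Big(2q+\frac1p\Big)(p+q)-\frac{p+3q}p=2\theta\,(p^2+u-1).$$

Where $AJ=1$, equation (8) reads

$$D\log J=A+1-x^2-w^2=-(p^2+u-1)-\theta\,(e^{-p^2}-1+p^2).$$

The condition $D\log(AJ)\ge0$ therefore implies

$$(p^2+u-1)(1-u)\ \ge\ \theta(1+u)(e^{-p^2}-1+p^2)\ \ge\ \theta(1+\theta p^2)\,\frac{p^4}{2+p^2}. \tag{10}$$

The second inequality uses $e^{-y}\ge(2-y)/(2+y)$ for $y\ge0$.

The two factors on the left of (10) have positive product and sum $p^2$. So both are positive, and their product is at most $p^4/4$. If $\theta>1/2$, the right side would exceed $p^4/4$. Thus $u<1$ and $\theta\le1/2$. Moreover, $p^2+u>1$ means that $\theta<u(1+\theta)$. Altogether,

$$0<u<1,\qquad \theta\le\min\{1/2,\ 3u/2\}. \tag{11}$$

### A.4. The Contradiction

We have $x^2=p^2+2u+\theta u$ and $w=\sqrt\theta\,e^{-p^2/2}$. Bound (9) becomes

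$$AJ\le F(\theta,u):=(1+u)\Big(\sqrt{\pi\theta/2}\;e^{-u-\theta u/2}+0.31\,\theta\Big).$$

On the region (11), $F$ increases in $\theta$, because $\theta u<1$. There are two cases.

*Case $u\le1/3$.* The function $F(3u/2,u)$ increases in $u$, since $\sqrt u\,e^{-u-3u^2/4}$ has logarithmic derivative $1/(2u)-1-3u/2\ge0$.

*Case $1/3\le u\le1$.* The derivative of $F(1/2,u)$ is $0.155-\frac{\sqrt\pi}8(1+5u)e^{-5u/4}$. The function $(1+5u)e^{-5u/4}$ is log-concave and exceeds $1.7$ at both endpoints, so this derivative is negative.

In both cases,

$$AJ\le F(1/2,1/3)=\frac43\Big(\frac{\sqrt\pi}2e^{-5/12}+0.155\Big)<0.99,$$

which contradicts $AJ=1$. □

## B. PROOF OF LEMMA 4.4

Put $\mathbf Y=\Sigma^{-1/2}(\mathbf X-\boldsymbol\mu)$. In these coordinates, the functions in $\mathcal Q$ with expectation one are

$$f_{\boldsymbol\omega}(\mathbf y)=w^2+(\mathbf v^T\mathbf y-c)^2,$$

where $\boldsymbol\omega=(w,c,\mathbf v)$ is a unit vector in $\mathbb R^{d+2}$. As a quadratic form in $\boldsymbol\omega$, this has operator norm $1+\|\mathbf y\|^2$. Hence $\|\boldsymbol\omega-\boldsymbol\omega'\|\le\eta$ implies

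$$|f_{\boldsymbol\omega}(\mathbf y)-f_{\boldsymbol\omega'}(\mathbf y)|\le\delta(\mathbf y):=2\eta(1+\|\mathbf y\|^2),\qquad \mathrm E\,\delta(\mathbf Y)=2\eta(d+1).$$

For $\eta\le1$, every subset of the unit sphere contains an $\eta$-net of at most $(3/\eta)^{d+2}$ points.

For $T_n$, take $\eta=1/(2n(d+1))$. Each $f_{\boldsymbol\omega}$ is bounded by $f_{\boldsymbol\omega'}+\delta$ for a net point $\boldsymbol\omega'$, and this bound has expectation $1+1/n$. Replacing the maximum by a sum over the net gives

$$\mathrm Ee^{T_n}\le e\,(6n(d+1))^{d+2}\le K .$$

For $U_n$, take $\eta=\kappa^2/(2n(d+1))$ and a net of the subset $\{w^2\ge\kappa\}$. On this subset, $|1/f_{\boldsymbol\omega}-1/f_{\boldsymbol\omega'}|\le\delta/\kappa^2$, and this bound has expectation $1/n$. By Jensen's inequality, $M_{\boldsymbol\omega}:=\mathrm E[1/f_{\boldsymbol\omega}(\mathbf Y)]\ge1$. Thus $M_{\boldsymbol\omega'}\le(1+1/n)M_{\boldsymbol\omega}$, and

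$$\frac{1/f_{\boldsymbol\omega}}{M_{\boldsymbol\omega}}\le\Big(1+\frac1n\Big)\frac{1/f_{\boldsymbol\omega'}+\delta/\kappa^2}{M_{\boldsymbol\omega'}} .$$

The right side has expectation at most $(1+1/n)^2$. Summing over the net, and using $e^2\le2^{d+2}$, we obtain

$$\mathrm Ee^{U_n}\le e^2\big(1734\,(d+1)\,n^7e^{8L/n}\big)^{d+2}\le K .\qquad\square$$
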